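\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\own}{\mathrm{own}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\WI}{\mathrm{WI}}

\title{Multi-Unit Diffusion Auctions with Loyal Intermediaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies diffusion auctions in which intermediaries care about buyers, and may therefore withhold invitations to shield them from competition. We ask when the seller can afford to compensate them. Commodities are identical, each unit-demand buyer has one owner, and transaction costs are known. Intermediaries cannot inflate bids, and they put private weights, bounded by known caps, on the buyers' utilities. Mechanisms are normalized, i.e., a zero bid pays zero. When each intermediary cares only about her own buyers, with cap $\alpha\le1$, we propose the local surplus auction. On every network with capacities and convex costs, it is efficient, individually rational and ex post incentive compatible, pays the least rewards consistent with these properties, and earns at least the VCG revenue without intermediaries. We then let the other intermediaries' caps on each buyer sum to $\beta$. Efficiency and the incentive properties can be guaranteed without a deficit, for every supply, exactly when $\beta+\max\{\alpha,\beta\}\le1$ on trees, when $\alpha+2\beta\le1$ on general networks with separable costs, and when $\alpha\le1$ and $\beta=0$ on general networks with capacities and convex costs.
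\end{abstract}

\section{Introduction}
Intermediaries often take sides. An estate agent wants her clients to find a bargain, a purchasing platform keeps a share of what its members save, and a distributor may hold equity in the retailers she supplies. Such an intermediary is glad to tell her own customers about a sale. She is less glad to tell another intermediary, whose customers will bid against hers.

One remedy is to pay her for the harm that her invitations do to her customers. It is not clear that the seller has the money. One late buyer can raise the price for everyone, and each intermediary on the way to that buyer may ask for compensation. With transaction costs and capacities, an invitation also changes the routes and the prices in distant parts of the market. Moreover, the seller does not know which customers an intermediary favors.

Diffusion auctions were introduced in \cite{li17,lee17} and extended to markets with transaction costs in \cite{li18,li19}. See \cite{guo21} for a survey. When buyers invite one another, no mechanism is efficient, incentive compatible, individually rational and free of deficit \cite{li20}. Li, Hao and Zhao \cite{li22}, building on \cite{li18}, obtain all four properties for multiple units by separating the roles: buyers only bid, and intermediaries only invite and care only about their rewards. Another line of work relaxes truthful bidding, on networks without transaction costs. The groupwise-pivotal referral auction \cite{jeong24} is budget feasible and deters withholding and underbidding. The MUDAR mechanism \cite{fang23} reaches efficiency by paying a displaced buyer the utility she would have had as a winner. Outside networks, bidders who care about each other are studied in \cite{dasgupta04,fiat13}.

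We keep the separated roles of \cite{li22} and ask how much the intermediaries may care about the buyers before the four properties become incompatible. Our first contribution is the local surplus auction, for intermediaries who care only about their own buyers. It uses the idea of compensating forgone utility from the works above, and we show that its rewards are the least possible. A new inequality for network flows shows that the seller's gain from diffusion covers these rewards on every network with capacities and convex costs, provided nobody values a buyer's money above her own. Our second contribution is an exact answer when intermediaries may also care about other people's buyers. Table~\ref{tab} gives it for normalized mechanisms, known caps on the weights, and intermediaries who cannot inflate bids.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & Separable costs & Convex costs and capacities\\
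\midrule
Trees & $\beta+\max\{\alpha,\beta\}\le1$ & $\beta+\max\{\alpha,\beta\}\le1$\\
General networks & $\alpha+2\beta\le1$ & $\alpha\le1$ and $\beta=0$\\
\bottomrule
\end{tabular}
\caption{The exact conditions under which the four properties can be guaranteed for every supply. A buyer's owner has cap $\alpha$, and the other intermediaries' caps on that buyer sum to at most $\beta$. The model of \cite{li22} has separable costs and $\alpha=\beta=0$.}\label{tab}
\end{table}

\section{Preliminaries}
We describe the market first and the agents' incentives second.

\subsection{The Intermediary Model}
A seller $s$ has $K\ge1$ identical commodities. The other agents form a finite set $N=I\cup B$ of intermediaries and buyers. Each $i\in I\cup\{s\}$ has a neighbor set $r_i\subseteq N$, and there is a directed edge $(i,k)$ for each $k\in r_i$. Each buyer $j$ wants one unit, has a private value $v_j\ge0$, and lies in exactly one set $r_i$. We call this $i$ her \emph{owner}. The seller's own buyers are \emph{direct} buyers.

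An edge $(i,k)$ has a known capacity $\kappa_{ik}\in\{1,\dots,K\}$. Sending $n\le\kappa_{ik}$ units over it has a known cost $c_{ik}(n)$, which is convex and nondecreasing with $c_{ik}(0)=0$. Costs are \emph{separable} if $\kappa_{ik}=K$ and $c_{ik}(n)=w_{ik}n$ on every edge. The market is a \emph{tree} if its edges form a tree directed away from $s$.

\subsection{Auction Model with Loyal Intermediaries}
A buyer reports a bid $v_j'$, and an intermediary reports a set $r_i'\subseteq r_i$ of invited neighbors. Given the reported profile $\theta'$, an agent is \emph{valid} if a path of reported edges leads from $s$ to her. A mechanism ignores invalid agents. It routes at most $K$ units to valid buyers within the capacities, charges the buyers, and pays a reward $y_i(\theta')$ to each valid intermediary. The seller's revenue is the buyers' payments minus the transaction costs and the rewards.

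Let $W(\theta')$ be the largest possible sum of winning bids minus transaction costs. A mechanism is \emph{efficient} if it always attains $W(\theta')$, and \emph{weakly budget balanced} if its revenue is never negative. All mechanisms in this paper are \emph{normalized}: a buyer who bids zero pays zero.

A buyer's utility $u_j$ is her value if she wins, minus her payment. The utility of intermediary $i$ is
\[
y_i+\sum_{j\in B}a_{ij}u_j,\qquad 0\le a_{ij}\le\sigma_{ij}.
\]
The weights $a_{ij}$ are private. The caps $\sigma_{ij}$ between valid agents are known to the seller.

\begin{defn}
The caps are of type $(\alpha,\beta)$ if $\sigma_{ij}=\alpha$ whenever intermediary $i$ owns $j$, and for each buyer the caps of all other intermediaries sum to at most $\beta$.
\end{defn}

\begin{defn}
A mechanism is \emph{incentive compatible} (IC) if truthful bidding is dominant for each buyer, and inviting all neighbors is optimal for each intermediary whenever the bids are truthful, whatever her weights and the others' invitations. It is \emph{individually rational} (IR) if these strategies give nonnegative utility in the same circumstances.
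\end{defn}

The condition for intermediaries is ex post because their utilities involve the buyers' true values. When all caps are zero it is the usual dominant-strategy condition.

\section{Incentive Compatibility}
Write $u_j(\theta')=W(\theta')-W(\theta'_{-j})$ for buyer $j$'s contribution to the reported welfare, which is zero if she is invalid. When all reports but $i$'s are fixed, we write $W(r)$, $u_j(r)$ and $y_i(r)$ for the values at her report $r$.

\begin{theorem}\label{char}
An efficient mechanism is IC and IR if and only if
\begin{itemize}
\item[1.] each buyer makes her VCG payment, so that a truthful buyer has utility $u_j(\theta')$;
\item[2.] rewards are nonnegative, and for every $i\in I$, all reports of the others and all $r\subseteq r'$,
\begin{equation}\label{step}
y_i(r')-y_i(r)\ge\sum_{j\in B}\sigma_{ij}\big(u_j(r)-u_j(r')\big)^+.
\end{equation}
\end{itemize}
The pointwise least such rewards are
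\begin{equation}\label{chain}
y_i^*(r)=\max_{\emptyset=r^0\subseteq\cdots\subseteq r^m=r}\ \sum_{l=1}^m\sum_{j\in B}\sigma_{ij}\big(u_j(r^{l-1})-u_j(r^l)\big)^+.
\end{equation}
\end{theorem}

All omitted proofs are in the appendix. Asking for the weights would not lower the rewards. Efficiency fixes the buyers' utilities, so an intermediary would announce whichever weights pay her most.

By Theorem~\ref{char}, the revenue before rewards is $R_0=W-\sum_ju_j$. Our benchmark is the VCG mechanism without intermediaries, which sells to the direct buyers only. Its revenue is $R_{\WI}=Kp_0$, where $p_0$ is the $(K+1)$th highest of their net bids $v_j'-c_{sj}(1)$, or zero if at most $K$ of these are positive. We call
\[
\Delta=R_0-R_{\WI}
\]
the \emph{diffusion gain}. The question is whether it covers $\sum_iy_i^*$.

\section{Case Study: The Existing Mechanisms}
Two efficient mechanisms are studied in \cite{li22}. The VCG mechanism pays intermediary $i$ the amount $W(r_i')-W(\emptyset)$. The critical neighborhood auction (CNA) removes her winning buyers and her neighboring intermediaries from her report, takes the $K$th highest net bid that remains in the market, and pays her its excess over the $K$th highest net bid without her.

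Consider two commodities and zero costs. The seller has three direct buyers of value $1$ and is linked to intermediary $i$. Intermediary $i$ owns buyers of values $9$ and $5$ and is linked to intermediary $k$, who owns a buyer of value $4$. Both of $i$'s buyers win. The price is $4$ if she invites $k$ and $1$ otherwise, so the invitation costs her buyers $6$ in total. In either case the VCG mechanism pays her $12$ and the CNA pays her nothing. This proves the following.

\begin{prop}
For every $\alpha>0$, neither the VCG mechanism nor the CNA is IC, even on trees with zero costs.
\end{prop}

\section{Local Surplus Auction}\label{sec:lsa}
In this section the caps are of type $(\alpha,0)$. The network, the capacities and the convex costs are arbitrary. We define the local surplus, give the mechanism, and then analyze its incentives and revenue.

\subsection{Local Surplus}
Let $D_i=r_i'\cap B$ be the buyers invited by $i$.

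\begin{defn}[Local Surplus]
The local surplus of intermediary $i$ is
\[
g_i(\theta')=W(D_i,\theta'_{-i})-W(\emptyset,\theta'_{-i}).
\]
\end{defn}

In words, $g_i$ is the welfare that $i$'s buyers would add if she invited no other intermediary.

\subsection{The Mechanism}
The mechanism compares the local surplus with what these buyers actually obtain.

\begin{framed}
\noindent\textbf{Local Surplus Auction (LSA)}
\begin{itemize}
\item \textbf{Allocation policy:} Choose an allocation attaining $W(\theta')$.
\item \textbf{Payment policy:} Charge each buyer her VCG payment, and pay each intermediary $i$
\[
y_i(\theta')=\alpha\Big(g_i(\theta')-\sum_{j\in D_i}u_j(\theta')\Big).
\]
\end{itemize}
\end{framed}

The LSA needs $O(|N|)$ minimum-cost flow computations. In the running example, $g_i=14-2=12$ and $i$'s buyers obtain $5+1=6$. Thus $i$ receives $6\alpha$, and $k$ receives nothing. The revenue is $8-6\alpha$, against $R_{\WI}=2$.

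\subsection{Theoretical Analysis}
We first show that the LSA solves the maximization in \eqref{chain}.

\begin{theorem}\label{lsa}
For caps of type $(\alpha,0)$, the LSA is efficient, IC and IR. Every efficient, IC and IR mechanism pays each intermediary at least her LSA reward at every profile.
\end{theorem}

For $\alpha>0$ the LSA is also non-degenerated in the sense of \cite{li22}, meaning that diffusion is sometimes strictly rewarded. A valid intermediary with $K+1$ identical buyers of high value has $g_i>0$, while each of these buyers has $u_j=0$.

Each local surplus is measured in a different market, and one intermediary may be both a competitor of another and a route to her. Nevertheless, the local surpluses can all be paid at once. Let $W_0$ be the maximum welfare among the direct buyers alone.

\begin{lemma}\label{key}
At every profile, $\sum_{i\in I}g_i\le W-W_0$.
\end{lemma}

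\begin{theorem}\label{rev}
The rewards of the LSA sum to at most $\alpha\Delta$, and $\Delta\ge0$. Hence for $\alpha\le1$ its revenue is at least $R_{\WI}\ge0$ at every profile.
\end{theorem}

An intermediary might also tamper with her buyers' bids, for instance by running a bidding ring. The LSA resists this in one direction, and that cannot be improved.

\begin{prop}\label{ring}
For caps of type $(\alpha,0)$, no intermediary gains in the LSA by any combination of withholding invitations and lowering her own buyers' bids. If $\alpha>0$ and she can also raise these bids, then no efficient, IC, IR and weakly budget balanced mechanism deters all her manipulations in every market.
\end{prop}

The case $\alpha=1$ has a consequence for the social network model of \cite{li17}. It shows that the impossibility in \cite{li20} depends entirely on overbidding. Related conclusions for networks without costs appear in \cite{jeong24,fang23}.

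\begin{cor}\label{social}
Suppose every agent can both buy and invite, and has nonincreasing marginal values. On every network with capacities and convex costs, there is an efficient, IR and weakly budget balanced mechanism in which truthful bidding with full diffusion is dominant among the reports that overstate no marginal value. No efficient IR mechanism with this incentive property earns more at any profile.
\end{cor}

\section{Stakes in Other Buyers}\label{sec:stakes}
We now allow $\beta>0$. An intermediary may then favor a buyer further down the network, a rival's buyer or a direct buyer.

\begin{defn}
A pair $(\alpha,\beta)$ is \emph{affordable} for a class of markets if, throughout the class and for all caps of type $(\alpha,\beta)$, some mechanism is efficient, IC, IR and weakly budget balanced.
\end{defn}

By Theorem~\ref{char}, it suffices to examine the rewards $y_i^*$. Fix a profile and, for each intermediary $i$, a chain attaining \eqref{chain}. Let
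\[
\ell_{ij}=\sum_l\big(u_j(r^{l-1})-u_j(r^l)\big)^+
\]
be buyer $j$'s loss along $i$'s chain. Let $\ell_j^{\own}$ be this loss for $j$'s owner, and let $\ell_j^{\out}$ be its maximum over the other intermediaries. Each is zero if there is no such intermediary. Writing $L^{\own}$ and $L^{\out}$ for their sums over all buyers, we have
\begin{equation}\label{split}
\sum_iy_i^*\le\alpha L^{\own}+\beta L^{\out},\qquad L^{\own}\le\Delta.
\end{equation}
The second inequality holds because, by \eqref{step}, the LSA rewards for $\alpha=1$ cover the own buyers' losses along any chain, and they sum to at most $\Delta$. The next two lemmas control the outside losses.

\begin{lemma}\label{sep}
On any network with separable costs, $L^{\out}\le2\Delta$.
\end{lemma}

\begin{lemma}\label{tree}
On any tree with capacities and convex costs, $L^{\own}+L^{\out}\le2\Delta$.
\end{lemma}

Neither bound depends on the number of intermediaries. In Lemma~\ref{sep}, the reason is that at each price level two intermediaries together protect every buyer that any intermediary protects. Matching examples give the full classification.

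\begin{theorem}\label{main}
Let $\alpha,\beta\ge0$. The pair $(\alpha,\beta)$ is affordable
\begin{itemize}
\item[1.] for trees with any fixed supply, under either cost model, if and only if $\beta+\max\{\alpha,\beta\}\le1$;
\item[2.] for general networks with separable costs and arbitrary supply, if and only if $\alpha+2\beta\le1$;
\item[3.] for general networks with capacities, convex costs and arbitrary supply, if and only if $\alpha\le1$ and $\beta=0$.
\end{itemize}
In each affordable case, the rewards $y_i^*$ leave the seller at least $R_{\WI}$.
\end{theorem}

Thus avoiding a deficit and matching the auction without intermediaries have the same thresholds. The classes differ because, outside trees, an invitation can help a buyer by opening a cheaper route. The seller cannot deduct this benefit from the reward, since the intermediary may not care about that buyer after all.

\section{Conclusions}
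This work asks how much loyalty to buyers an efficient diffusion auction can tolerate. Loyalty to one's own buyers, up to weight one, can be compensated on every network with capacities and convex costs, and the local surplus auction does so at the least expense. Stakes in other buyers can be compensated exactly within the regions of Table~\ref{tab}. Several questions remain. We do not know whether the least rewards \eqref{chain} can be computed in polynomial time when $\beta>0$. It is also open how much welfare must be given up outside the affordable regions, and how the regions for general networks depend on a fixed supply.

\appendix
\section*{Appendix}

\section{Omitted Proofs for Section 3}
\begin{proof}[Proof of Theorem~\ref{char}]
Fix the reports of all agents but a valid buyer $j$. By efficiency there is a threshold $b\ge0$ above which she wins and below which she loses, and $u_j(\theta')=(v_j'-b)^+$. By the payment identity \cite{myerson81}, a normalized mechanism is truthful for her exactly when her truthful utility is the integral of her allocation, namely $(v_j-b)^+$. This is condition 1.

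Given condition 1, intermediary $i$ weakly prefers $r'$ to $r\subseteq r'$ exactly when
\[
y_i(r')-y_i(r)\ge\sum_ja_{ij}\big(u_j(r)-u_j(r')\big).
\]
Maximizing the right side over her weights gives \eqref{step}. IR at zero weights requires $y_i\ge0$, and this suffices for all weights because $u_j\ge0$.

Summing \eqref{step} along a chain gives $y_i\ge y_i^*$. Conversely, appending $r'$ to a best chain for $r$ shows that $y_i^*$ satisfies \eqref{step}. It is nonnegative, depends only on valid agents, and vanishes if $i$ is invalid.
\end{proof}

\section{Omitted Proofs for Section 5}
We view allocations as circulations on the valid agents and $s$. Add a node $\omega$, an arc $(j,\omega)$ of capacity $1$ and unit gain $v_j'$ for each buyer, and a free arc $(\omega,s)$ of capacity $K$. Interpolate the costs linearly between integers. The gain $G(f)$ of a circulation $f$, i.e., bids minus costs, is concave. By the integrality of minimum-cost flows, its maximum over real feasible circulations is $W$. For tolls $\tau\ge0$ on the arcs and $\varepsilon\ge0$, let
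\[
W_\varepsilon(\tau)=\max_f\big\{G(f)-\tau\cdot f-\varepsilon\|f\|^2\big\}.
\]
Fix $M$ larger than all bids and values. A toll of $M$ \emph{closes} an arc: any flow on it lies on a simple cycle that visits $\omega$ at most once, and reducing that cycle strictly improves the objective.

The next lemma is the classical fact that arcs with a common tail or head are substitutes \cite{gale81}. We prove the form that we need.

\begin{lemma}\label{sub}
Let $A$ be a set of arcs with a common tail or with a common head. If $\tau$ and $\tau'$ agree outside $A$, then
\[
W_\varepsilon(\tau)+W_\varepsilon(\tau')\ge W_\varepsilon(\tau\wedge\tau')+W_\varepsilon(\tau\vee\tau').
\]
That is, raising some tolls in $A$ weakly increases the benefit of lowering others in $A$.
\end{lemma}
\begin{proof}
Let $f$ be optimal for $\tau\wedge\tau'$ and $h$ for $\tau\vee\tau'$. Decompose $f-h$ into simple cycles that traverse an arc $a$ forward only if $f_a>h_a$, and backward only if $f_a<h_a$. A simple cycle enters and leaves each node at most once, so it traverses at most one arc of $A$ forward. Let $d$ be the sum of the cycles that traverse forward some arc with $\tau_a<\tau_a'$.

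The circulations $h+d$ and $f-d$ lie between $f$ and $h$ on every arc and sum to $f+h$. They are therefore feasible, and by concavity on each arc their total objective before tolls is at least that of $f$ and $h$. If $\tau_a<\tau_a'$ then $h_a+d_a\ge f_a$, and if $\tau_a>\tau_a'$ then $d_a\le0$. Hence, arc by arc,
\[
\tau\cdot(h+d)+\tau'\cdot(f-d)\le(\tau\wedge\tau')\cdot f+(\tau\vee\tau')\cdot h.
\]
Using $h+d$ for $\tau$ and $f-d$ for $\tau'$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lsa}]
Fix $i$ and the others' reports. By Lemma~\ref{sub} for the edges leaving $i$, the function $W(r)$ is submodular. For $j\in r\cap B$ we have $u_j(r)=W(r)-W(r\setminus\{j\})$. So when a neighbor $k$ is added to $r$, every term of
\[
\lambda=\sum_{j\in r\cap B}\big(u_j(r)-u_j(r\cup\{k\})\big)
\]
is nonnegative, and the right side of \eqref{step} equals $\alpha\lambda$.

If $k$ is an intermediary, the LSA reward rises by exactly $\alpha\lambda$. If $k$ is a buyer, it rises by
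\[
\alpha\Big(\lambda+u_k\big((r\cap B)\cup\{k\}\big)-u_k\big(r\cup\{k\}\big)\Big)\ge\alpha\lambda,
\]
with equality when $r\subseteq B$. Thus \eqref{step} holds for single additions, and hence for all $r\subseteq r'$ because $(\cdot)^+$ is subadditive. Since $y_i(\emptyset)=0$, Theorem~\ref{char} gives IC and IR. Along a chain that adds the buyers one by one and then the intermediaries, every step holds with equality. Therefore $y_i=y_i^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{key}]
Fix $\varepsilon>0$. The objective is now strictly concave, so the optimal circulation is unique and continuous in the tolls. Let $\tau$ range over tolls $\tau_j\in[0,M]$ on the arcs $(j,\omega)$ of the buyers who are not direct. Let $H_i(\tau)$ be the optimal value when $i$'s edges to intermediaries are closed, and $Z_i(\tau)$ the value when her buyers' arcs are closed as well. Choose a maximizer $\tau^*$ of the continuous function
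\[
\Psi(\tau)=\sum_i\big(H_i(\tau)-Z_i(\tau)\big)-(1+\varepsilon)W_\varepsilon(\tau),
\]
and let $f$ attain $W_\varepsilon(\tau^*)$. We claim that $f$ sends nothing to any intermediary.

Suppose otherwise. The flow $f$ has no cycle among the intermediaries, since reducing one would strictly improve the objective. So some intermediary $i$ receives flow and passes none to other intermediaries. She then sends an amount $f_j>0$ to one of her buyers $j$, and thus $\tau_j^*<M$. Raise $\tau_j$ by a small $\eta>0$ and consider each term of $\Psi$.
\begin{itemize}
\item The circulation $f$ is feasible, and hence optimal, for $H_i(\tau^*)$. So $H_i$ falls by at most $\eta f_j$, while $Z_i$ is unchanged.
\item For $k\ne i$, the difference $H_k-Z_k$ does not fall. This is Lemma~\ref{sub} for the arcs entering $\omega$, with $k$'s edges to intermediaries closed.
\item Let $f^\eta$ be the new optimum. Evaluating it at $\tau^*$ shows that $W_\varepsilon$ falls by at least $\eta f_j^\eta$.
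\end{itemize}
Hence $\Psi$ rises by at least $\eta\big((1+\varepsilon)f_j^\eta-f_j\big)$. This is positive for small $\eta$ because $f_j^\eta\to f_j>0$, contradicting the choice of $\tau^*$.

By the claim, $f$ is feasible for every $Z_i(\tau^*)$. So $H_i(\tau^*)=Z_i(\tau^*)$ for all $i$, and $W_\varepsilon(\tau^*)$ equals the optimum $W_{0,\varepsilon}$ of the penalized problem with direct buyers only. Therefore
\[
\Psi(0)\le\Psi(\tau^*)=-(1+\varepsilon)W_{0,\varepsilon}.
\]
Flows are bounded, so letting $\varepsilon\to0$ gives $\sum_ig_i-W\le-W_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rev}]
Let $u_j^0$ be the VCG utility of a direct buyer in the market without intermediaries, so that $R_{\WI}=W_0-\sum_{j\text{ direct}}u_j^0$. Lemma~\ref{sub} for the arcs entering $\omega$ gives $u_j\le u_j^0$. By Lemma~\ref{key},
\[
\sum_i\Big(g_i-\sum_{j\in D_i}u_j\Big)\le W-W_0-\sum_{j\text{ not direct}}u_j
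=R_0-\Big(W_0-\sum_{j\text{ direct}}u_j\Big)\le\Delta.
\]
Each term of the outer sum on the left is nonnegative by Theorem~\ref{lsa}, so $\Delta\ge0$. The revenue is at least $R_0-\alpha\Delta=R_{\WI}+(1-\alpha)\Delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{ring}]
A manipulation by $i$ is a toll vector $\tau$ on her outgoing edges. A withheld neighbor has toll $M$, and an invited buyer has toll $v_j-v_j'\ge0$. Her gain is affine in her weights, so we may assume weight $\alpha$ on a set $C$ of her buyers and weight zero on the set $\bar C$ of her other buyers. Let $z_j$ indicate whether $j$ wins under the manipulation. Her utility is $\alpha$ times
\[
F(\tau)+\sum_{j\in C}\tau_jz_j,\qquad\text{where } F(\tau)=g_i(\tau)-\sum_{j\in\bar C}u_j(\tau)
\]
is computed from the reports. Her truthful utility is $\alpha F(0)$.

By Lemma~\ref{sub}, lowering tolls on her buyers raises $g_i$ by at least as much as it raises $W$. Also, lowering a toll on one of her edges does not raise $u_j$ for any other buyer $j$ of hers. Now remove the tolls in three stages. First remove those on $C$. Keeping the allocation shows that $W$ rises by at least $\sum_{j\in C}\tau_jz_j$, and hence so does $F$. Next remove the tolls on $j\in\bar C$ one at a time. Each time $u_j$ rises exactly as much as $W$, so $F$ does not fall. Finally open the edges to intermediaries, which leaves $g_i$ unchanged and does not lower $F$. Thus $F(0)\ge F(\tau)+\sum_{j\in C}\tau_jz_j$.

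For the second statement, take $K=1$, zero costs, and one intermediary who owns both buyers in the market. With zero weights she submits whichever bids maximize her reward, so the reward cannot depend on the bids. Budget balance makes it zero at bids $(0,0)$. Theorem~\ref{lsa} makes it at least $\alpha$ at bids $(1,1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{social}]
Represent each agent $i$ by an intermediary who owns, over free edges, one buyer for each marginal value. Run the LSA with $\alpha=1$, serving each agent's marginal values in order, and merge the payments. Her utility is that of an intermediary with all weights equal to one. It equals $g_i\ge0$ when she is truthful. Proposition~\ref{ring} gives the incentive property, and the revenue is $W-\sum_ig_i\ge0$ by Lemma~\ref{key}.

Consider any efficient IR mechanism with the same incentive property. Let $i$ have valuation $\mu v_i$, where $\mu\in[0,1]$, and no neighbors. Write $U(\mu)$ for her utility and $n(\mu)$ for her quantity. For $\mu'>\mu$, deterring underbidding requires $U(\mu')\ge U(\mu)+(\mu'-\mu)v_i(n(\mu))$. By efficiency, $v_i(n(\mu))$ is a subgradient of the maximum welfare, which is convex in $\mu$. Integrating gives $U(1)\ge U(0)+g_i\ge g_i$. An agent with neighbors can secure $U(1)$ by withholding them. So the revenue is at most $W-\sum_ig_i$.
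\end{proof}

\section{Omitted Proofs for Section 6}
In the proofs of the two lemmas, all agents are valid in the fixed profile, and $v_j$ denotes the bid.

\begin{proof}[Proof of Lemma~\ref{sep}]
With separable costs, a buyer's net bid is her bid minus her distance from $s$. For $t>0$, let $N_t$ be the set of buyers whose net bid exceeds $t$. Let $p$ be the $(K+1)$th highest net bid, or zero if at most $K$ are positive. Each winner pays $p$ plus her distance, so $R_0=Kp$ and
\[
u_j=\int_0^\infty\mathbf 1\big[j\in N_t,\ |N_t|\le K\big]\,dt.
\]
The same formula holds at every report in $i$'s chain, and $N_t$ grows along the chain. So the integrand can fall only at the single step where $|N_t|$ first exceeds $K$.

Fix $t$. Let $J$ be the set of intermediaries whose chains have such a step. For $i\in J$, let $G_i$ be the market just before the step, and $X_i$ its set $N_t$. Then $|X_i|\le K$. The set $J$ is empty unless $p_0\le t<p$. Therefore
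\[
L^{\out}\le\int_{p_0}^{p}\Big|\bigcup_{i\in J}X_i\Big|\,dt.
\]
Since $\Delta=K(p-p_0)$, it suffices to cover the union by two of the sets. Assume $|J|\ge2$.

Take a shortest-path tree $T$ of the reported market, rooted at $s$. Choose $m\in J$ with no other member of $J$ below it in $T$. Let $d_i(\cdot)$ be the distance from $s$ in $G_i$, possibly infinite, and choose $h\in J\setminus\{m\}$ minimizing $d_h(m)$.

Let $j\in X_i\setminus X_m$. Any path that avoids $m$ survives in $G_m$, so every $s$--$j$ path of cost below $v_j-t$ passes through $m$. This applies to the shortest path in $G_i$ and to the path in $T$. The part of the latter from $m$ to $j$ is a shortest $m$--$j$ path in the reported market. Call its cost $\delta$. It avoids $h$ by the choice of $m$, so it survives in $G_h$. Hence
\[
d_h(j)\le d_h(m)+\delta\le d_i(m)+\delta\le d_i(j)<v_j-t,
\]
and $j\in X_h$. The union is thus $X_m\cup X_h$.
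\end{proof}

\begin{proof}[Proof of Lemma~\ref{tree}]
We express utilities by node prices, prove one inequality at each node, and add these inequalities over the tree.

\medskip\noindent\emph{Step 1: prices.}
For a node $k$ with parent $x$, let $c_k^*(\gamma)=\max_{0\le n\le\kappa_{xk}}\{n\gamma-c_{xk}(n)\}$. This function is convex and nondecreasing, and it is zero for $\gamma\le0$. Allowing nodes to discard units does not change $W$, so linear programming duality gives $W=\min_{p\ge0}\Lambda(p)$, where
\[
\Lambda(p)=Kp_s+\sum_{(x,k)}c_k^*(p_k-p_x)+\sum_{j\in B}(v_j-p_j)^+.
\]
As $\Lambda$ is submodular, its minimizers form a closed sublattice \cite{topkis78}. From now on, $p$ is the least minimizer.

Let $T_x$ be the subtree rooted at $x$. With the price at $x$ fixed to $q\ge0$, let $V_x(q)$ be the minimum of the terms of $\Lambda$ for the edges and buyers within $T_x$, and let $P_x(q)$ be the minimum of the other terms. Then $p_x$ is the least minimizer of $V_x+P_x$. For a child $k$ of $x$, put
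\[
\hat V_k(q)=\min_{q'\ge0}\{V_k(q')+c_k^*(q'-q)\}.
\]
We have $V_j(q)=(v_j-q)^+$ for buyers and $V_x=\sum_k\hat V_k$ for other nodes. Also, $P_s(q)=Kq$ and
\begin{equation}\label{P}
P_k(q')=\min_{q\ge0}\{Y_k(q)+c_k^*(q'-q)\},\qquad Y_k=P_x+\sum_{k'\ne k}\hat V_{k'},
\end{equation}
where $k'$ ranges over the children of $x$. All these functions are convex and piecewise linear with integer slopes, since sums and infimal convolutions preserve these properties. The functions $V$ and $\hat V$ are nonincreasing, and the functions $P$ are nondecreasing.

For a buyer $j$, the function $P_j$ is constant up to some $b$ and has slope at least one afterwards. So $p_j=\min\{v_j,b\}$ and $W=P_j(0)+(v_j-b)^+$. Hence $u_j=V_j(p_j)$, as in assignment markets \cite{leonard83}. With $\rho_k=c_k^*(p_k-p_x)$, this gives
\begin{equation}\label{rent}
R_0=Kp_s+\sum_k\rho_k.
\end{equation}

Withholding branches weakly lowers all remaining prices. To see this, let $\Lambda'$ be the new objective and $p'$ its least minimizer. On the remaining nodes, $p$ minimizes $\Lambda'$ plus a nonincreasing function of one coordinate, so $\Lambda'(p)\le\Lambda'(p\vee p')$. Submodularity then gives $\Lambda'(p\wedge p')\le\Lambda'(p')$, and thus $p'\le p$. It follows that $u_j$ is nonincreasing along a chain once $j$ is valid. So $\ell_{ij}=V_j(p_j')-V_j(p_j)$, where $p'$ is the price vector at the first report in $i$'s chain at which $j$ is valid.

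\medskip\noindent\emph{Step 2: a potential.}
Call each report in $i$'s chain a \emph{deviation} of $i$. For $x\in I\cup\{s\}$, let $q_x\le p_x$ be the lowest price at $x$ in the reported market or under a deviation of an intermediary outside $T_x$ that leaves $x$ valid.

Fix $x$. Let $C$ be its intermediary children and $D$ its buyers. We ignore the finitely many $t$ that are breakpoints or prices in the markets considered. For any other $t$, put
\[
Q_k=-\hat V_k'(t),\quad Q=\sum_{k\in C\cup D}Q_k,\quad S=P_x'(t),\quad E=Q-S,\quad S_k=(Q_k-E)^+.
\]
Here $Q_k\ge0$ is the demand of branch $k$ at price $t$, and $S\ge0$ is the supply available at $x$. For $t<p_x$ the excess demand $E$ is positive. Define
\begin{align*}
\Gamma_x&=V_x(q_x)-V_x(p_x)+P_x(q_x)+P_x(p_x)-2P_x(0)\\
&=\int_0^{q_x}2S\,dt+\int_{q_x}^{p_x}(S+Q)\,dt.
\end{align*}
We will prove that
\begin{equation}\label{node}
\sum_{k\in C}\Gamma_k+\sum_{j\in D}(\ell_j^{\own}+\ell_j^{\out})\le\Gamma_x+2\sum_{k\in C\cup D}\rho_k.
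\end{equation}

\medskip\noindent\emph{Step 3: crossing an edge.}
In any market in which the branch of a child $k$ is intact, the prices $q$ at $x$ and $q'$ at $k$ satisfy
\begin{equation}\label{V}
V_k(q')=\hat V_k(q)-c_k^*(q'-q).
\end{equation}
The convex function $Y_k$ has slope $Q_k-E$, so $\min_{[q,\infty)}Y_k-\min Y_k=\int_0^qS_k\,dt$. Also, $P_k(0)=\min Y_k$ and $c_k^*$ is nondecreasing. Thus \eqref{P} gives, for all $q,q'\ge0$,
\begin{equation}\label{S}
P_k(q')-P_k(0)\le\int_0^qS_k\,dt+c_k^*(q'-q).
\end{equation}

For $k\in C$, let $t_k\le p_x$ be the price at $x$ in a market that attains $q_k$. Apply \eqref{V} and \eqref{S} with $(q,q')=(t_k,q_k)$ and with $(q,q')=(p_x,p_k)$. The terms $c_k^*(q_k-t_k)$ cancel, and
\[
\Gamma_k\le2\rho_k+\int_0^{p_x}S_k\,dt+\int_0^{t_k}S_k\,dt+\int_{t_k}^{p_x}Q_k\,dt.
\]
For $j\in D$, let $t_j$ and $t_j^{\own}$ be the prices at $x$ under the deviations that give $\ell_j^{\out}$ and $\ell_j^{\own}$. Use $p_x$ if there is no such deviation. By \eqref{V} and $c_j^*\ge0$,
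\[
\ell_j^{\out}\le\rho_j+\int_{t_j}^{p_x}Q_j\,dt,\qquad
\ell_j^{\own}\le\rho_j+\int_{t_j^{\own}}^{p_x}Q_j\,dt.
\]
So the left side of \eqref{node} is at most $2\sum_{k\in C\cup D}\rho_k+\int_0^{p_x}(A_1+A_2)\,dt$, where
\[
A_1=\sum_{j\in D:\,t_j^{\own}<t}Q_j+\sum_{k\in C}S_k,\qquad
A_2=\sum_{k\in C\cup D:\,t_k<t}Q_k+\sum_{k\in C:\,t_k>t}S_k.
\]

\medskip\noindent\emph{Step 4: counting at a node.}
Fix $t<p_x$. Call $k\in C$ \emph{large} if $Q_k\ge E$, and let $m$ be the number of large children. For the other $k\in C$ we have $S_k=0$. Let $X$ be the largest set in $x$'s chain with $\sum_{k\in X}Q_k\le S$. For $x=s$, let $X=\emptyset$. A deviation can bring the price at $x$ below $t$ in only three ways.
\begin{itemize}
\item The deviator is outside $T_x$. Then $q_x<t$.
\item The deviator is $x$. Then the demand of her report is at most $S$, so the report is contained in $X$.
\item The deviator is in $T_k$ for some $k\in C$. Then $Q-Q_k\le S$, so $k$ is large.
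\end{itemize}
In particular, the buyers counted in $A_1$ belong to $X$. Hence $A_1\le S$ if $m=0$, and $A_1\le Q-mE\le S$ if $m\ge1$. Since $S_k\le Q_k$, we also have $A_2\le Q$. So $A_1+A_2\le S+Q$ always.

Now suppose $t<q_x$, which excludes the first way. We show that $A_1+A_2\le2S$.
\begin{itemize}
\item If $m=0$, only members of $X$ contribute to $A_2$, so $A_2\le S$.
\item If $m\ge2$, then $A_1+A_2\le(Q-2E)+Q=2S$.
\item If $k$ is the only large child and $k\in X$, then $A_1\le S-E$ and $A_2\le Q=S+E$.
\item If $k$ is the only large child and $k\notin X$, then no deviator outside $T_k$ can keep $k$ valid and bring the price below $t$. So $t_k>t$ and $A_2\le Q-Q_k+S_k=S$.
\end{itemize}
Integrating over $t$ proves \eqref{node}.

\medskip\noindent\emph{Step 5: summation.}
At the seller, $q_s=p_s$ and $S=K$. For $t<p_0$ the direct buyers alone demand more than $K$ units. Thus $p_0\le p_s$, and for such $t$ no child is large, so $A_1=A_2=0$. Hence \eqref{node} holds at $s$ with $\Gamma_s$ replaced by $2K(p_s-p_0)$. Add \eqref{node} over $s$ and all intermediaries. The potentials cancel, and \eqref{rent} gives
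\[
L^{\own}+L^{\out}\le2K(p_s-p_0)+2\sum_k\rho_k=2\Delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Sufficiency.} Use the rewards $y_i^*$. On trees, \eqref{split} and Lemma~\ref{tree} give
\[
\sum_iy_i^*\le(\alpha-\beta)^+L^{\own}+\beta(L^{\own}+L^{\out})\le(\beta+\max\{\alpha,\beta\})\Delta.
\]
With separable costs, \eqref{split} and Lemma~\ref{sep} give the bound $(\alpha+2\beta)\Delta$. With $\beta=0$, \eqref{split} gives $\alpha\Delta$. Under each stated condition the rewards are at most $\Delta$, so the revenue is at least $R_{\WI}$.

\medskip\noindent\emph{Necessity.} Budget balance requires $\sum_iy_i^*\le R_0$. In the four markets below, edges are free and have capacity $K$ unless stated otherwise, and unlisted caps of non-owners are zero.

(a) Take the path $s\to i\to k$. Intermediary $i$ owns $K$ buyers and $k$ owns one, all of value $1$. Let $k$ have cap $\beta$ on $i$'s buyers. All buyers have utility zero and $R_0=K$. Each of $i$'s buyers has utility $1$ if $i$ withholds $k$, or if $k$ withholds her buyer. So $y_i^*\ge\alpha K$ and $y_k^*\ge\beta K$, which forces $\alpha+\beta\le1$.

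(b) Link $s$ to $i$ and $k$. Each owns $K$ buyers of value $1$ and has cap $\beta$ on the other's buyers. Again $R_0=K$. By inviting nobody, each raises the utility of the other's buyers from $0$ to $1$. So $2\beta\le1$. Markets (a) and (b) prove part 1.

(c) Take the path $s\to i\to k\to m$ and an edge $(s,k)$ of unit cost $1$. Intermediary $i$ owns one buyer $b$ of value $1$, intermediary $k$ owns $K-1$ buyers of value $1$, and $m$ owns $K$ buyers of value $2$. Let $m$ have cap $\beta$ on the buyers of value $1$, and let $i$ have cap $\beta$ on those of value $2$. Here $R_0=K$.

The buyers of value $1$ have utility zero. Their utility is $1$ if $k$ withholds $m$, or if $m$ invites nobody. So $y_k^*\ge\alpha(K-1)$ and $y_m^*\ge\beta K$. Next consider $i$'s chain $\emptyset\subset\{b\}\subset\{b,k\}$. At $\emptyset$, only $m$'s buyers have positive net bids, and each has utility $1$. At $\{b\}$ there are $K+1$ net bids equal to $1$, and all utilities vanish. So $y_i^*\ge\beta K$. Therefore $\alpha(K-1)+2\beta K\le K$, and letting $K\to\infty$ proves part 2.

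(d) Let $K\ge2$. The edge $(s,i)$ has capacity $1$, and the edge $(s,k)$ has capacity $K-1$ and unit cost $1$. There are also an edge $(i,k)$ of unit cost $1$ and a free path $i\to m\to k$. Intermediary $i$ owns one buyer $b$ of value $1$, and $k$ owns $K$ buyers of value $2$. Let $i$ have cap $\beta$ on $k$'s buyers. For each such buyer $j$, the values are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
Report of $i$ & $W$ & $W$ without $j$ & $u_j$\\
\midrule
$\{k\}$ & $K$ & $K-1$ & $1$\\
$\{k,b\}$ & $K$ & $K$ & $0$\\
$\{k,b,m\}$ & $K+1$ & $K$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
At the full report, $u_b=0$ and $R_0=(K+1)-K=1$, whereas $y_i^*\ge\beta K$. Since $K$ is arbitrary, $\beta=0$. Market (a) then gives $\alpha\le1$, which proves part 3.
\end{proof}

\end{document}
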